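# Stage-Dependent MDPs with a Simulator: How Much of the Minimax Lower Bound Remains?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingues et al. (2021) showed that best-policy identification in an MDP with stage-dependent transitions takes $\Omega((H^3SA/\epsilon^2)\log(1/\delta))$ episodes of $H$ steps each. We determine how far this bound extends to learners that have a simulator. The minimax number of simulated transitions is $\Theta((H^3SA/\epsilon^2)(H+\log(1/\delta)))$, with no hidden logarithms. For reward-free learning, the simulator gives a polynomial gain even at constant confidence. The minimax number of transitions is $\widetilde\Theta(H^3SA(H+S)/\epsilon^2)$, whereas online learners need $\Omega(H^4S^2A/\epsilon^2)$. In particular, when $S\ge H$, stage dependence costs a reward-free learner with a simulator at most logarithmic factors. Evaluating all policies for one reward still requires $\Omega(H^4S^2A/\epsilon^2)$ simulated transitions, so it is harder than optimizing all rewards.

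## 1. Introduction

An episodic MDP with $S$ states, $A$ actions and horizon $H$ can be sampled in two standard ways. An *online* learner follows trajectories from the initial state. A learner with a *generative model*, or simulator, names a stage $h$, a state $s$ and an action $a$, and receives a draw from $p_h(\cdot|s,a)$. We compare the two by the number of transitions they observe.

The lower bound of Domingues et al. (2021) for online learners uses MDPs in which the agent waits for a stage of its choice, descends a tree, and then makes one random transition. The rest of the episode carries no information. A simulator skips the wait, so these instances become $H$ times cheaper. We ask whether other instances restore the lost factor.

**Best-policy identification.** Theorem 7 of Domingues et al. (2021) amounts to $\Omega((H^4SA/\epsilon^2)\log(1/\delta))$ online transitions. Zamir et al. (2026) match it up to a constant for small $\epsilon$ and $\delta\ge e^{-HSA}$.

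With a generative model, Li et al. (2020) use $O((H^4SA/\epsilon^2)\log(HSA/\delta))$ transitions, building on Azar et al. (2013), Sidford et al. (2018) and Yin et al. (2021). Kalyanakrishnan et al. (2025) obtain $O((H^3SA/\epsilon^2)(HS\log A+\log(1/\delta)))$ and show that this is optimal as $\delta\to0$. Their result already implies that a simulator helps at extremely high confidence. It leaves the intermediate rate open. We show that at $\log(1/\delta)=H$ both upper bounds are too large by a factor of order at least $\min(H,S)$.

**Reward-free learning.** Here the learner must return a near-optimal policy for every reward function from one data set (Jin et al., 2020). At constant confidence, Ménard et al. (2021) do so in $\widetilde O(H^3S^2A/\epsilon^2)$ episodes, and Ridel and Cohen (2026) prove a matching lower bound. The online cost is therefore $\widetilde\Theta(H^4S^2A/\epsilon^2)$ transitions. We know of no better upper bound with a generative model.

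**Our contributions.** We find the minimax rate with a generative model for both problems. The table gives numbers of transitions in units of $SA/\epsilon^2$.

| Problem | Online | Simulator, earlier upper bounds | Simulator, this paper |
|---|---|---|---|
| Best policy | $H^4\log\frac1\delta$ | $H^3\min\{H\log\frac{HSA}{\delta},\ HS\log A+\log\frac1\delta\}$ | $\Theta\big(H^3(H+\log\frac1\delta)\big)$ |
| Reward-free, constant $\delta$ | $\widetilde\Theta(H^4S)$ | $\widetilde O(H^4S)$ | $\widetilde\Theta\big(H^3(H+S)\big)$ |

The upper bounds hold for all $\epsilon\le H$ and have no lower-order terms. The lower bounds hold under Assumption 1, which is similar to the assumption of Domingues et al. (2021).

Our main result is the reward-free rate (Theorem 11). It separates the two forms of access by a factor $\min(H,S)$, up to logarithms, in tabular MDPs at constant confidence. The usual route to reward-free guarantees is to show that the estimated model evaluates every policy accurately. That route cannot reach our rate (Proposition 13). Instead, we decompose the optimal value function over dyadic time scales, using the fact that $k$ stages of reward can change it by at most $k$.

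## 2. Setting and Performance Measures

**Markov decision process.** An MDP has state and action sets $\mathcal S,\mathcal A$ of sizes $S,A\ge2$, a horizon $H\ge2$, a known initial distribution $\mu$, and unknown kernels $p_h(\cdot|s,a)$ for $h\in[H]$. A reward function is a family of numbers $r_h(s,a)\in[0,1]$. Policies are Markov and may be randomized. We write $\rho^\pi_r$ for the expected total reward of $\pi$ and $\rho_r^*=\max_\pi\rho_r^\pi$, and we drop $r$ when it is fixed. A policy is $\epsilon$-optimal if $\rho^*_r-\rho^\pi_r\le\epsilon$.

**Algorithms.** We call a triple $(h,s,a)$ a *row*. A *generative* algorithm queries rows adaptively, possibly at random, and receives a fresh draw from each row it queries. It stops after $\tau$ queries, of which $N_{h,s,a}$ are at $(h,s,a)$.

An *online* algorithm is restricted to two kinds of query. It may query stage 1 at a state newly drawn from $\mu$, or stage $h+1$ at the state just returned by a query at stage $h$. It may thus abandon an episode at any time, and it pays only for the transitions it observes.

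**Performance criteria.** Each guarantee below must hold with probability at least $1-\delta$ in every MDP.

> **Definition 1 (best-policy identification, BPI).** The algorithm is given $r$ and returns an $\epsilon$-optimal policy.

> **Definition 2 (reward-free learning, RF).** The algorithm returns a map $r\mapsto\hat\pi_r$ such that $\hat\pi_r$ is $\epsilon$-optimal for $r$, simultaneously for all reward functions $r$.

> **Definition 3 (uniform policy evaluation, UPE).** The algorithm is given $r$ and estimates $\rho^\pi_r$ within $\epsilon$, simultaneously for all deterministic policies $\pi$.

For each problem $\mathrm P$, let $N^{\rm gen}_{\rm P}$ and $N^{\rm on}_{\rm P}$ be the infimum of the worst-case value of $\mathbb E[\tau]$ over generative and online algorithms that solve it. The letters $c$ and $C$ denote positive universal constants.

## 3. Proof Ingredients

Sections 3.1 and 3.2 give the instances and information inequalities for the lower bounds. Section 3.3 gives the tools for the upper bounds.

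### 3.1 Hard MDP instances

**Assumption 1.** $S\ge16$, $H\ge8$, $S\le A^{\lfloor H/4\rfloor}$, $\epsilon\le H/2048$ and $\delta\le1/16$.

Set $K=\lfloor H/4\rfloor\ge H/8$, $L=\lfloor S/8\rfloor\ge S/16$ and $d=\lceil\log_AL\rceil\le K$. Build a tree with $\lceil L/A^{d-i}\rceil$ nodes at depth $i$, for $0\le i\le d$. Each internal node has between 1 and $A$ children, and the action selects the child deterministically. The set $\mathcal L$ of leaves has size $L$, and the tree has at most $2L+d\le3L$ nodes.

Add a waiting state $s_{\rm w}$ and $2L$ absorbing states $x_i^+,x_i^-$ for $i\in[L]$. Add two more absorbing states $s_g,s_b$, which are used only in the appendices. This makes at most $5L+3\le S$ states. Any others are absorbing and unreachable.

The unknown rows are
$$\mathcal J=\mathcal H\times\mathcal L\times\mathcal A,\qquad\mathcal H=\{K+2,\dots,2K+1\},\qquad J=|\mathcal J|=KLA.$$
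Fix $\kappa\in(0,1]$ and $\eta\in(0,1/2]$. Each row $j\in\mathcal J$ has a parameter $\theta_j\in\{\pm1\}^L\cup\{0\}$. From row $j$, the agent stays at its leaf with probability $1-\kappa$ and moves to $x_i^\pm$ with probability
$$\kappa\,\frac{1\pm\eta\theta_{j,i}}{2L}.$$
At stages outside $\mathcal H$, each leaf loops to itself. From $s_{\rm w}$ at stage $h$, any action other than a fixed $a_{\rm w}$ leads to the root if $h+d+1\in\mathcal H$. In all other cases the agent stays in $s_{\rm w}$.

Call this MDP $\mathcal M_\theta$. In either direction, the divergence between a row with $\theta_j\neq0$ and the same row with $\theta_j=0$ satisfies
$$\mathrm{KL}\le\kappa\eta^2.\tag{1}$$
One direction follows from $\mathrm{KL}\le\chi^2$, and the other equals $-\frac\kappa2\log(1-\eta^2)$.

For $v\in\{\pm1\}^L$, define a reward $r^v$ that vanishes outside stages $3K+1,\dots,4K$. At those stages it equals 1 in the states $x_i^{v_i}$, equals $1/2+\eta/4$ in $s_{\rm w}$, and equals 0 elsewhere. We use two settings of the parameters.

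**Waiting MDPs.** The agent starts in $s_{\rm w}$, with $\kappa=1$ and $\eta=12\epsilon/K$. This combines the construction of Domingues et al. (2021) with the perturbed uniform distributions of Jin et al. (2020). Ridel and Cohen (2026) use a similar combination.

Let $w_j(\pi)$ be the probability that $\pi$ uses row $j$, and let $w_0(\pi)$ be the probability that it never leaves $s_{\rm w}$. These form a probability vector that does not depend on $\theta$. Every vertex of the simplex is attained by some policy, and
$$\rho^\pi_{r^v}=\frac K2+6\epsilon\Big(\frac{w_0(\pi)}2+\sum_{j\in\mathcal J}w_j(\pi)\frac{v\cdot\theta_j}L\Big).\tag{2}$$
Hence any policy $\pi$ that is $\epsilon$-optimal for $r^v$ has two properties.

- **(W1)** If $v=\theta_j$ and $v\cdot\theta_{j'}\le L/2$ for all $j'\ne j$, then $w_j(\pi)\ge2/3$. Indeed, its loss is at least $3\epsilon(1-w_j(\pi))$.
- **(W2)** If $w_j(\pi)\ge2/3$, then $v\cdot\theta_j\ge L/4$. Indeed, its loss is at least $4\epsilon(1/2-v\cdot\theta_j/L)$.

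An episode uses at most one unknown row, and does so after stage $K$. Therefore
$$\tau\ge\sum_{j\in\mathcal J}N_j\ \text{ for generative algorithms},\qquad\tau\ge K\sum_{j\in\mathcal J}N_j\ \text{ for online algorithms}.\tag{3}$$

**Leaking MDPs.** The agent starts at a uniformly random leaf, with $\kappa=1/(2K)$ and $\eta=128\epsilon/K$. Under any policy, it is still at its leaf at stage $h\in\mathcal H$ with probability $\omega_h=(1-\kappa)^{h-K-2}\ge1/2$. Rare transitions of this kind are standard in lower bounds (Azar et al., 2013; Jin et al., 2018).

### 3.2 Change of distribution

Let $\mathbb P_{\mathcal M}$ be the law of the algorithm's transcript, including its internal randomness. In the lower bounds we may assume that $\mathbb E_{\mathcal M}[\tau]<\infty$ for every $\mathcal M$. A generative model is a bandit whose arms are the rows, so the following standard facts apply.

**Lemma 4** (Kaufmann et al., 2016, Lemma 1 and its proof; see also Domingues et al., 2021, Section 3.2). *Suppose $\mathcal M$ and $\mathcal M'$ differ only in their kernels, and corresponding rows have the same support. Then*
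$$\mathrm{KL}(\mathbb P_{\mathcal M},\mathbb P_{\mathcal M'})=\sum_{h,s,a}\mathbb E_{\mathcal M}[N_{h,s,a}]\,\mathrm{KL}\big(p_h(\cdot|s,a),p'_h(\cdot|s,a)\big).$$
*For every event $E$, this is at least $(1-\mathbb P_{\mathcal M}(E))\log\frac1{1-\mathbb P_{\mathcal M'}(E)}-\log2$.*

**Lemma 5.** *Draw $\theta$ uniformly from $\{\pm1\}^D$ and then a transcript from $\mathbb P_\theta$. Suppose a function $\hat\theta\in\{\pm1\}^D$ of the transcript satisfies $\hat\theta\cdot\theta\ge D/4$ with probability at least $7/8$. Then $\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\ge D/256$ for any law $\mathbb P_0$.*

*Proof.* We have $\mathbb E[\hat\theta\cdot\theta]\ge\frac78\cdot\frac D4-\frac D8=\frac{3D}{32}$. If instead the transcript has law $\mathbb P_0$ and is independent of $\theta$, then $\mathbb E e^{\lambda\hat\theta\cdot\theta}\le e^{D\lambda^2/2}$. The Donsker–Varadhan inequality between these two joint laws gives
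$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\ge\frac{3\lambda D}{32}-\frac{D\lambda^2}2.$$
Take $\lambda=3/32$. ∎

### 3.3 Concentration along trajectories

Write $p_hf(s,a)$ and $\mathrm{Var}_hf(s,a)$ for the mean and variance of $f$ under $p_h(\cdot|s,a)$. For functions $g_h(s,a)$ and an interval $B=\{b,\dots,t-1\}$, set
$$\langle g\rangle_B^\pi=\mathbf E^\pi\sum_{h\in B}g_h(S_h,A_h).$$
Here $\mathbf E^\pi$ averages over a trajectory of the *true* MDP while the data are held fixed. We omit $B$ when $B=[H]$. Telescoping gives
$$\langle f_h-p_hf_{h+1}\rangle_B^\pi=\mathbf E^\pi[f_b(S_b)-f_t(S_t)].\tag{4}$$

Let $\bar Y$ be the average of $n$ independent copies of $Y$, where $|Y-\mathbb EY|\le R$. Since $e^x\le1+x+x^2$ on $[-1,1]$, for $0<\lambda\le1/R$ we have
$$\mathbb E\exp\Big(n\lambda\big[\pm(\bar Y-\mathbb EY)-\lambda\mathrm{Var}\,Y\big]\Big)\le1.\tag{5}$$
With $|\bar Y-\mathbb EY|$ in place of the signed deviation, the bound is 2.

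Let $\mathcal G_h$ be the $\sigma$-algebra generated by the samples from stages $h,\dots,H$. The next lemma shows that uniformity over policies costs only $\log A$ per stage. It compares each policy with the uniform one, as in Kearns et al. (1999), inside an exponential moment, as in PAC-Bayesian arguments (Catoni, 2007).

**Lemma 6.** *For $h\in B$, let $X_h(s,a)$ be bounded and $\mathcal G_h$-measurable, with $\mathbb E[e^{X_h(s,a)}|\mathcal G_{h+1}]\le M$. Fix a distribution $\nu$. Let $Y^\pi=\mathbf E^\pi\sum_{h\in B}X_h(S_h,A_h)$ for trajectories started from $S_b\sim\nu$.*

*(i) For a fixed policy $\pi$, with probability at least $1-\delta$, $Y^\pi\le|B|\log M+\log(1/\delta)$.*

*(ii) With probability at least $1-\delta$, all policies satisfy $Y^\pi\le|B|\log(MA)+\log(1/\delta)$.*

*Proof.* Let $Z^\pi=\mathbf E^\pi\exp(\sum_{h\in B}X_h(S_h,A_h))$. Jensen's inequality gives $Y^\pi\le\log Z^\pi$. For a fixed path, conditioning successively on $\mathcal G_{b+1},\mathcal G_{b+2},\dots$ gives $\mathbb E\prod_he^{X_h(s_h,a_h)}\le M^{|B|}$. So $\mathbb EZ^\pi\le M^{|B|}$ for fixed $\pi$, and Markov's inequality proves (i).

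Under any policy, a path is at most $A^{|B|}$ times as likely as under the uniform policy. Thus $Z^\pi\le A^{|B|}Z^{\rm unif}$ for all $\pi$, and Markov's inequality for $Z^{\rm unif}$ proves (ii). ∎

We also need a form of the total variance argument of Azar et al. (2013). Write $x_\pm=\max(\pm x,0)$.

**Lemma 7.** *If $f_b,\dots,f_t$ take values in $[0,R]$, then for either choice of sign,*
$$\langle\mathrm{Var}_hf_{h+1}\rangle_B^\pi\le R^2+2R\,\langle(f_h-p_hf_{h+1})_\pm\rangle_B^\pi.$$

*Proof.* By (4) applied to $f^2$, the left side equals $\mathbf E^\pi[f_t^2(S_t)-f_b^2(S_b)]+\langle f_h^2-(p_hf_{h+1})^2\rangle_B^\pi$. For the positive part, use $x^2-y^2\le2R(x-y)_+$. For the negative part, replace $f$ by $R-f$. ∎

## 4. Sample Complexity of Best-Policy Identification

With a simulator, the fourth factor of $H$ and the factor $\log(1/\delta)$ add instead of multiplying.

> **Theorem 8.** For all $\epsilon\in(0,H]$ and $\delta\in(0,1)$,
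> $$N^{\rm gen}_{\rm BPI}\le C\,\frac{H^3SA}{\epsilon^2}\Big(H+\log\frac1\delta\Big).$$
> Under Assumption 1,
> $$N^{\rm gen}_{\rm BPI}\ge c\,\frac{H^3SA}{\epsilon^2}\Big(H+\log\frac1\delta\Big)\qquad\text{and}\qquad N^{\rm on}_{\rm BPI}\ge c\,\frac{H^4SA}{\epsilon^2}\log\frac1\delta.$$

> **Corollary 9.** Under Assumption 1, $N^{\rm on}_{\rm BPI}/N^{\rm gen}_{\rm BPI}\ge c\min\{H,\log(1/\delta)\}$.

The new part is the upper bound. The lower bounds follow known arguments, which we include to cover expected query counts from one initial distribution and abandoned episodes.

The algorithm uses a version of median elimination (Even-Dar et al., 2006) that penalizes variance.

**Lemma 10** (proof in Appendix A). *Consider $A$ distributions on $[0,H]$ with means $q_a$ and variances $\sigma_a^2$. Let $0<\lambda\le1/(2H)$ and let $n\ge1$ be an integer. There is a procedure that draws at most $CAn$ samples and returns $\hat a$ such that*
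$$q_{\hat a}-\lambda\sigma_{\hat a}^2\ \ge\ \max_a\,(q_a-2\lambda\sigma_a^2)-\frac Z{n\lambda},$$
*where $Z\ge0$ is a bounded function of the samples with $\mathbb Ee^Z\le4$.*

**Proof of Theorem 8.**

**The algorithm.** Set $\lambda=\epsilon/(16H^2)$, $n=\lceil4(3H+\log(2/\delta))/(\lambda\epsilon)\rceil$ and $\hat V_{H+1}=0$. For $h=H,\dots,1$ and each state $s$, regard action $a$ as the distribution of $r_h(s,a)+\hat V_{h+1}(s')$ with $s'\sim p_h(\cdot|s,a)$.

1. Choose $\hat\pi_h(s)$ by the procedure of Lemma 10.
2. Draw $An$ new samples from the chosen action, and let $\hat V_h(s)$ be their average.

By induction $\hat V_h\in[0,H-h+1]$. The algorithm makes $O(HSAn)$ queries, which is the claimed number.

**Decomposition of the loss.** Define
$$q_h=r_h+p_h\hat V_{h+1},\qquad\sigma_h^2=\mathrm{Var}_h\hat V_{h+1},\qquad e_h(s,a)=\hat V_h(s)-q_h(s,a).$$
By (4), $\mu\hat V_1-\rho^\pi=\langle e\rangle^\pi$ for every $\pi$. Fix an optimal policy $\pi^*$. Then
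$$\rho^*-\rho^{\hat\pi}\le\hat D+D^*,\qquad\text{where}\quad\hat D=\langle|e|\rangle^{\hat\pi},\quad D^*=\langle e_-\rangle^{\pi^*}.$$
Since $\hat V_h-p_h\hat V_{h+1}=e_h+r_h\ge e_h$, Lemma 7 gives, for every $\pi$,
$$\langle\sigma^2\rangle^\pi\le H^2+2H\langle e_-\rangle^\pi.\tag{6}$$

**Error along $\hat\pi$.** Let $X_h(s)=An\lambda\,(|e_h|-\lambda\sigma_h^2)(s,\hat\pi_h(s))$. By (5), $e^{X_h(s)}$ has expectation at most 2 given $\mathcal G_{h+1}$ and the samples of step 1. By Lemma 6(ii), with probability at least $1-\delta/2$,
$$\hat D\le\lambda\langle\sigma^2\rangle^{\hat\pi}+\frac{H\log(2A)+\log(2/\delta)}{An\lambda}.\tag{7}$$
The factor $A$ from step 2 absorbs the $\log(2A)$ paid for the dependence of $\hat\pi$ on the data.

**Error along $\pi^*$.** Let $Z_h(s)$ be the variable of Lemma 10 at $(h,s)$. For $\hat a=\hat\pi_h(s)$, we have
$$\hat V_h(s)\ge(q_h-\lambda\sigma_h^2)(s,\hat a)-\frac{X_h(s)_+}{n\lambda}.$$
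Combining this with Lemma 10 gives, for every action $a$,
$$e_h(s,a)_-\le2\lambda\sigma_h^2(s,a)+\frac{Z_h(s)+X_h(s)_+}{n\lambda}.$$
Conditioning first on step 1 shows that $\mathbb E[e^{Z_h(s)+X_h(s)_+}|\mathcal G_{h+1}]\le4\cdot3<e^3$. By Lemma 6(i), with probability at least $1-\delta/2$,
$$D^*\le2\lambda\langle\sigma^2\rangle^{\pi^*}+\frac{3H+\log(2/\delta)}{n\lambda}.\tag{8}$$

By (6)–(8), each $D\in\{\hat D,D^*\}$ satisfies
$$D\le2\lambda H^2+4\lambda HD+\frac\epsilon4\le\frac{3\epsilon}8+\frac D4.$$
So both are at most $\epsilon/2$, which proves the upper bound.

**Lower bounds with $\log(1/\delta)$.** We follow Domingues et al. (2021). Use the waiting MDPs with reward $r^{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Let $\mathbb P_0$ correspond to $\theta=0$. Let $\mathbb P_j$ correspond to $\theta_j=\mathbf 1$ with all other parameters zero.

The events $E_j=\{w_j(\hat\pi)\ge2/3\}$ are disjoint, and (W1) gives $\mathbb P_j(E_j)\ge1-\delta$. Apply Lemma 4 and (1), and sum over $j$:
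$$\eta^2\,\mathbb E_0\sum_jN_j\ge(J-1)\log\frac1\delta-J\log2\ge\frac J2\log\frac1\delta.$$
The last step uses $J\ge4$ and $\delta\le1/16$. Thus $\mathbb E_0\sum_jN_j\ge K^3LA\log(1/\delta)/(288\epsilon^2)$. By (3), this proves the online bound and the $\log(1/\delta)$ term of the generative bound.

**Lower bound of order $H^4SA/\epsilon^2$.** Use the leaking MDPs with reward $r^{\mathbf 1}$. For each $y\in\mathcal H\times\mathcal L$ independently, let $a_y=\bot$ with probability $1/2$, and otherwise draw $a_y$ uniformly from $\mathcal A$. Set $\theta_{(y,a)}=\mathbf 1$ if $a=a_y$, and $\theta_{(y,a)}=0$ otherwise.

When $a_y\ne\bot$, missing it at $y=(h,\ell)$ costs $(\omega_h/L)\kappa K\eta/2\ge\eta/(8L)$. Therefore
$$\rho^*-\rho^{\hat\pi}\ge16\epsilon\,\Psi,\qquad\text{where}\quad\Psi=\frac1{KL}\sum_{y:\,a_y\ne\bot}\big(1-\hat\pi(a_y|y)\big)\in[0,1].$$
The BPI guarantee then implies $\mathbb E\Psi\le1/16+\delta\le1/8$.

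Let $\mathbb P^{y,a}$ be the law of the transcript given $a_y=a$, and let $N_y=\sum_aN_{(y,a)}$. Lemma 4, (1) and the joint convexity of the divergence give $\mathrm{KL}(\mathbb P^{y,\bot},\mathbb P^{y,a})\le\kappa\eta^2\,\mathbb E^{y,\bot}N_{(y,a)}$. Also $\mathbb E^{y,\bot}N_y\le2\,\mathbb EN_y$. By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathbb E^{y,a}\hat\pi(a|y)\le\frac1A+\sqrt{\frac{\kappa\eta^2\,\mathbb EN_y}A}.$$
Averaging over $y$ gives $\mathbb E\Psi\ge\frac14-\frac12\sqrt{\kappa\eta^2\,\mathbb E\tau/J}$. Hence $\mathbb E\tau\ge J/(16\kappa\eta^2)=2^{-17}K^4LA/\epsilon^2$. The larger of the two generative bounds is at least half their sum, which completes the proof. ∎

## 5. Sample Complexity of Reward-Free Learning

The *plug-in algorithm* draws $n$ samples from every row and forms the empirical kernels $\hat p_h$. Given $r$, it sets $\hat V_{H+1}=0$, computes $\hat V_h=\max_a(r_h+\hat p_h\hat V_{h+1})$, and returns a greedy policy.

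> **Theorem 11.** For all $\epsilon\in(0,H]$ and $\delta\in(0,1)$, the plug-in algorithm solves reward-free learning whenever
> $$n\ge C\,\frac{H^2}{\epsilon^2}\Big[H\log(2A)+\log^2(2H)\Big(S\log\frac{2H^2}\epsilon+\log\frac1\delta\Big)\Big].$$
> Under Assumption 1, if $S\ge256\log(HSA)$, then
> $$N^{\rm gen}_{\rm RF}\ge c\,\frac{H^3SA}{\epsilon^2}\Big(H+S+\log\frac1\delta\Big)\qquad\text{and}\qquad N^{\rm on}_{\rm RF}\ge c\,\frac{H^4SA}{\epsilon^2}\Big(S+\log\frac1\delta\Big).$$

> **Corollary 12.** Under Assumption 1, up to factors polylogarithmic in $H$, $S$, $A$ and $H/\epsilon$,
> $$N^{\rm gen}_{\rm RF}=\widetilde\Theta\Big(\frac{H^3SA}{\epsilon^2}\Big(H+S+\log\frac1\delta\Big)\Big)\qquad\text{and}\qquad\frac{N^{\rm on}_{\rm RF}}{N^{\rm gen}_{\rm RF}}=\widetilde\Omega\Big(\min\Big\{H,\ S+\log\frac1\delta\Big\}\Big).$$

The corollary needs no extra condition on $S$. If $S<256\log(HSA)$, the summand $S$ is itself logarithmic, and Theorem 8 supplies the lower bounds. The online bound in Theorem 11 is essentially that of Ridel and Cohen (2026), who count episodes and take $\epsilon\le1/5$.

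The reward-free analyses of Jin et al. (2020) and Ménard et al. (2021) control the evaluation error of every policy. The next result shows that such control costs more, even for one reward.

> **Proposition 13** (proof in Appendix B). Under Assumption 1, $N^{\rm gen}_{\rm UPE}\ge cH^4S^2A/\epsilon^2$.

**Proof of Theorem 11.** For the upper bound we may assume $H=2^m$. Otherwise, append stages with self-loops and zero reward, which at most doubles $H$. For a reward $r$, define
$$\Delta_h=\hat V_h-r_h-\hat p_h\hat V_{h+1}\ge0,\qquad\xi_h=(\hat p_h-p_h)\hat V_{h+1}.$$
We will show that, with probability at least $1-\delta$,
$$\langle|\xi|\rangle^\pi\le\frac\epsilon2+\frac13\langle\Delta\rangle^\pi\qquad\text{for all $r$ and all $\pi$.}\tag{9}$$
This is enough. By (4), $\mu\hat V_1-\rho_r^\pi=\langle\Delta+\xi\rangle^\pi$. Since $\Delta$ vanishes along the greedy policy $\hat\pi$, an optimal policy $\pi^*$ for $r$ satisfies
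$$\rho_r^*-\rho_r^{\hat\pi}=\langle\xi\rangle^{\hat\pi}-\langle\Delta+\xi\rangle^{\pi^*}\le\epsilon.$$

**Decomposition over time scales.** Let $\hat T_hu=\max_a\hat p_hu(\cdot,a)$ be the empirical Bellman operator *with zero reward*. It is monotone and commutes with adding a constant.

A *block* is a dyadic subinterval of $[H]$. For a block $B=\{b,\dots,t-1\}$ and $b\le h\le t$, let
$$U_h^B=\hat T_h\cdots\hat T_{t-1}\hat V_t,\qquad\text{so that}\quad U^B_t=\hat V_t.$$
This is the empirical optimal value after the rewards inside $B$ are erased. Since $\hat T_h\hat V_{h+1}\le\hat V_h\le\hat T_h\hat V_{h+1}+1$, induction gives
$$0\le\hat V_h-U_h^B\le t-h.\tag{10}$$

For $B\ne[H]$, let $B^+$ be the block of twice the length that contains $B$. Set $W^B_h=U_h^B-U_h^{B^+}$ for $b\le h\le t$. Then
$$W_h^B=\hat T_h\cdots\hat T_{t-1}u-\hat T_h\cdots\hat T_{t-1}u',\qquad u=\hat V_t,\quad u'=U_t^{B^+}.\tag{11}$$
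Both $u$ and $u'$ lie in $[0,H]^{\mathcal S}$, and (10) for $B^+$ gives $0\le u-u'\le|B|$. So $W^B$ takes values in $[0,|B|]$, and it depends on the reward only through the $2S$ numbers $(u,u')$.

Since $U^{\{h\}}_{h+1}=\hat V_{h+1}$, telescoping over nested blocks gives, for $h\in B$,
$$\hat V_{h+1}-U^B_{h+1}=\sum_{B':\ h\in B'\subsetneq B}W^{B'}_{h+1}.\tag{12}$$
Define
$$\zeta_h^B=(\hat p_h-p_h)W^B_{h+1},\qquad z_h=\sum_{B\ne[H]:\ h\in B}|\zeta^B_h|.$$
Because $U^{[H]}=0$, equation (12) gives $|\xi_h|\le z_h$.

**Total variance within a block.** Fix $r$, $\pi$ and a block $B\ne[H]$ of length $k$. Let $g_h^B=U_h^B-\hat p_hU^B_{h+1}\ge0$. We have $W^B_h-p_hW^B_{h+1}=g_h^B-g_h^{B^+}+\zeta_h^B$, and so
$$(W^B_h-p_hW^B_{h+1})_+\le g_h^B+|\zeta_h^B|.$$
To bound $g^B$, apply (4) to $F_h=\hat V_h-U_h^B$. Since $F_b\ge0$ and $F_t=0$,
$$0\le\langle F_h-p_hF_{h+1}\rangle_B^\pi=\big\langle r_h+\Delta_h-g^B_h+(\hat p_h-p_h)F_{h+1}\big\rangle_B^\pi.$$
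By (12), $|(\hat p_h-p_h)F_{h+1}|\le z_h-|\zeta_h^B|$. Hence $\langle g^B+|\zeta^B|\rangle_B^\pi\le k+\langle\Delta+z\rangle_B^\pi$. Lemma 7 with $R=k$ now gives
$$\langle\mathrm{Var}_hW^B_{h+1}\rangle_B^\pi\le k\big(3k+2\langle\Delta+z\rangle_B^\pi\big).\tag{13}$$

**Concentration within a block.** For $0\le i<m$, set
$$\alpha_i=\frac\epsilon{192H}\Big(\frac1m+\sqrt{\frac{2^i}H}\Big),\qquad\gamma=\Big\lceil\frac{192Hm}\epsilon\Big\rceil^{-1},\qquad\Lambda=2S\log\Big(1+\frac H\gamma\Big)+\log\frac{2HS}\delta.$$
Note that $\gamma\le\alpha_i\le1$.

Fix a block $B$ of length $k=2^i$ and put $\lambda=\alpha_i/k$. Fix deterministic vectors $\bar u,\bar u'\in(\gamma\mathbb Z\cap[0,H])^{\mathcal S}$ with $0\le\bar u-\bar u'\le k$, and define $\bar W_h$ from them by formula (11). Then $\bar W_{h+1}$ takes values in $[0,k]$ and is $\mathcal G_{h+1}$-measurable, so it is independent of $\hat p_h$. By (5), the variables
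$$X_h=n\lambda\big(|(\hat p_h-p_h)\bar W_{h+1}|-\lambda\mathrm{Var}_h\bar W_{h+1}\big)$$
satisfy the hypothesis of Lemma 6 with $M=2$.

Apply Lemma 6(ii) with $\nu$ a point mass. Take a union bound over the fewer than $2H$ blocks, the $S$ starting states, and the at most $(1+H/\gamma)^{2S}$ pairs $(\bar u,\bar u')$. Then average over the law of $S_b$ under $\pi$. With probability at least $1-\delta$, for all blocks $B\ne[H]$, all pairs and all policies,
$$\langle|(\hat p_h-p_h)\bar W_{h+1}|\rangle_B^\pi\le\lambda\langle\mathrm{Var}_h\bar W_{h+1}\rangle_B^\pi+\frac{k\log(2A)+\Lambda}{n\lambda}.\tag{14}$$
We work on this event from now on.

Given any reward, round the vectors $u,u'$ of (11) down to multiples of $\gamma$. Since $k/\gamma$ is an integer, the rounded pair still satisfies $0\le\bar u-\bar u'\le k$. Rounding lowers each of the two terms in (11) by an amount in $[0,\gamma]$, so $|W^B_h-\bar W_h|\le\gamma$.

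It follows that each deviation changes by at most $2\gamma$. Each variance changes by at most $\gamma k$, because the two standard deviations differ by at most $\gamma$ and sum to at most $k$. Replacing $\bar W$ by $W^B$ in (14) therefore costs at most $3\gamma k\le3\alpha_ik$. Together with (13), this gives
$$\langle|\zeta^B|\rangle_B^\pi\le\alpha_i\big(6k+2\langle\Delta+z\rangle_B^\pi\big)+\frac{k\,(k\log(2A)+\Lambda)}{n\alpha_i}.\tag{15}$$

**Summing over blocks.** The blocks of each length partition $[H]$. With $\alpha=\sum_i\alpha_i$, summing (15) gives
$$\langle z\rangle^\pi\le\alpha\big(6H+2\langle\Delta+z\rangle^\pi\big)+\frac Hn\sum_{i<m}\frac{2^i\log(2A)+\Lambda}{\alpha_i}.$$
Since $\sum_{i<m}\sqrt{2^i/H}\le3$, we have $\alpha\le\epsilon/(48H)$, and the last term is at most
$$\frac{192H^2}{n\epsilon}\big(3H\log(2A)+m^2\Lambda\big).$$
Now $\Lambda=O(S\log(2H^2/\epsilon)+\log(1/\delta))$, so the condition on $n$ makes this at most $\epsilon/4$. We obtain
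$$\langle z\rangle^\pi\le\frac{3\epsilon}8+\frac14\langle\Delta+z\rangle^\pi.$$
Rearranging and using $|\xi|\le z$ proves (9), and with it the upper bound.

**Lower bounds.** A reward-free algorithm also solves BPI. By Theorem 8, it remains to prove the terms with $S^2$.

Use the waiting MDPs with the $\theta_j$ independent and uniform on $\{\pm1\}^L$. By Hoeffding's inequality, the probability that $\theta_j\cdot\theta_{j'}>L/2$ for some $j\ne j'$ is at most $\frac12J^2e^{-L/8}$. This is below $1/16$, because $L\ge16\log(HSA)$ and $J\le HSA/32$. So with probability at least $7/8$, no such pair exists and the algorithm succeeds for all rewards.

Let $\hat\theta_j$ be the first $v\in\{\pm1\}^L$, in a fixed order, with $w_j(\hat\pi_{r^v})\ge2/3$. If there is none, set $\hat\theta_j=\mathbf 1$. This is a function of the transcript. On the event above, (W1) shows that $v=\theta_j$ qualifies, and (W2) then gives $\hat\theta_j\cdot\theta_j\ge L/4$ for every $j$.

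Apply Lemma 5 with $D=JL$ and with $\mathbb P_0$ the law under $\theta=0$. By Lemma 4 and (1),
$$\eta^2\,\mathbb E\sum_jN_j\ge\frac{JL}{256},\qquad\text{so}\qquad\mathbb E\sum_jN_j\ge c\,\frac{H^3S^2A}{\epsilon^2}.$$
Both lower bounds follow from (3). ∎

## 6. Discussion

For online learners, letting the kernels depend on the stage multiplies the sample complexity by about $H$. With a simulator this cost can disappear. Appendix C shows that reward-free learning needs $\Omega(H^3SA(S+\log(1/\delta))/\epsilon^2)$ queries even when the kernels are known to be stage-independent. By Theorem 11, stage dependence then costs at most logarithmic factors once $S+\log(1/\delta)\ge H$.

The gain does not need a full generative model. For $\epsilon\le1$, the reward-free upper bound also holds for a learner that can only return to previously visited states at the same stage (Appendix D).

Two questions remain open. We have not determined the logarithmic factors in the reward-free rate. Our lower bounds also assume $S\le A^{\lfloor H/4\rfloor}$, and we do not claim that the rates are tight at shorter horizons.

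## Appendix A. Selecting an Action: Proof of Lemma 10

For $k\ge1$, set
$$w_k=\frac1{k(k+1)},\qquad\beta_k=\lambda\Big(1+\frac1k\Big),\qquad\gamma_k=\frac{\beta_k-\beta_{k+1}}2=\frac{\lambda w_k}2,\qquad m_k=\frac{24n}{w_k^2}.$$
Start from $\mathcal A_1=\mathcal A$ and run $k_0=\lceil\log_2A\rceil$ rounds. In round $k$, draw $m_k$ independent pairs $(X,X')$ from each $a\in\mathcal A_k$. Let $\bar Y_a$ be the average of
$$Y=X-\frac{\beta_k-\gamma_k}2(X-X')^2.$$
Let $\mathcal A_{k+1}$ consist of the $\lceil|\mathcal A_k|/2\rceil$ actions with the largest averages. The procedure returns the last remaining action. Since $|\mathcal A_k|\le4A2^{-k}$ for $k\le k_0$, the number of samples is $\sum_k2m_k|\mathcal A_k|=O(An)$.

**One round.** We have $\mathbb EY=q_a-(\beta_k-\gamma_k)\sigma_a^2$. Since $\beta_kH\le1$, we also have $Y\in[-H/2,H]$ and
$$\mathrm{Var}\,Y\le2\sigma_a^2+\tfrac12\beta_k^2H^2\,\mathbb E(X-X')^2\le3\sigma_a^2.$$
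Condition on the earlier rounds, fix $x>0$, and apply (5) with parameter $\gamma_k/3$. For each $a\in\mathcal A_k$, each of the events
$$\text{low: }\ \bar Y_a<q_a-\beta_k\sigma_a^2-x,\qquad\text{high: }\ \bar Y_a>q_a-\beta_{k+1}\sigma_a^2+x$$
has probability at most $\varphi=e^{-m_k\gamma_kx/3}=e^{-4n\lambda x/w_k}$.

Let $\Phi_k=\max_{a\in\mathcal A_k}(q_a-\beta_k\sigma_a^2)$, attained at $a^\circ$. By Markov's inequality, with probability at least $1-3\varphi$, the action $a^\circ$ is not low and fewer than half of the actions in $\mathcal A_k$ are high.

On this event $\Phi_{k+1}\ge\Phi_k-2x$. If $a^\circ$ survives, this follows from $\beta_{k+1}\le\beta_k$. Otherwise some survivor $a$ is not high, and
$$q_a-\beta_{k+1}\sigma_a^2\ge\bar Y_a-x\ge\bar Y_{a^\circ}-x\ge\Phi_k-2x.$$

**All rounds.** Let $G_k=n\lambda(\Phi_k-\Phi_{k+1})_+/w_k$. We have shown that $\mathbb P(G_k>y)\le3e^{-2y}$ for $y>0$, so $\mathbb Ee^{G_k}\le4$. Set $Z=\sum_kw_kG_k$. Since $\sum_kw_k\le1$, convexity gives $\mathbb Ee^Z\le4$. Finally,
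$$q_{\hat a}-\lambda\sigma_{\hat a}^2\ge\Phi_{k_0+1}\ge\Phi_1-\frac Z{n\lambda},$$
and $\Phi_1=\max_a(q_a-2\lambda\sigma_a^2)$. ∎

## Appendix B. Evaluating All Policies: Proof of Proposition 13

Modify the leaking MDPs as follows. The agent starts at the root, so it reaches a leaf of its choice by stage $K+1$. From $x_i^\pm$, action $a_{\rm w}$ leads to $s_g$ and every other action leads to $s_b$. The reward is 1 in $s_g$ at stages $3K+1,\dots,4K$, and 0 otherwise. An agent that reaches $s_g$ does so by stage $2K+3\le3K+1$. Draw all signs $\theta_{j,i}$ independently and uniformly.

For a leaf $\ell$, an action $a$ and $v\in\{\pm1\}^{\mathcal H\times[L]}$, consider the following policy. It goes to $\ell$ and always plays $a$ there. In $x_i^\sigma$ at stage $h+1$, it moves to $s_g$ exactly when $\sigma=v_{h,i}$. Its value is
$$K\kappa\sum_{h\in\mathcal H}\omega_h\Big(\frac12+\frac\eta{2L}\sum_iv_{h,i}\,\theta_{(h,\ell,a),i}\Big).$$
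Each sign at which $v$ differs from $\theta_{(\cdot,\ell,a)}$ lowers this value by at least $\eta/(4L)$.

Let $\hat\theta_{(\cdot,\ell,a)}$ be a vector $v$ that maximizes the estimated value. When all estimates are within $\epsilon$, it has at most $8\epsilon L/\eta=KL/16$ wrong signs, for every $(\ell,a)$. So Lemma 5 applies with $D=JL$. With Lemma 4 and (1), it gives $\kappa\eta^2\,\mathbb E\tau\ge JL/256$, that is, $\mathbb E\tau\ge2^{-21}K^4L^2A/\epsilon^2$. ∎

## Appendix C. A Lower Bound for Stage-Independent Transitions

> **Proposition 14.** Suppose Assumption 1 holds and $S\ge256\log(HSA)$. Any generative algorithm that solves reward-free learning in all MDPs with stage-independent kernels needs $cH^3SA(S+\log(1/\delta))/\epsilon^2$ expected queries in one of them.

*Proof.* The agent starts in $s_{\rm w}$. Action $a_{\rm w}$ leads to the absorbing state $s_g$, and the other actions lead to the root. The unknown rows are now the $J=LA\ge4$ pairs $j=(\ell,a)$. At every stage they have the law given in Section 3.1, with $\kappa=1/(2K)$. The states $x_i^\pm$ are absorbing. Let
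$$\Gamma=\sum_{h=d+2}^H\kappa(1-\kappa)^{h-d-2}(H-h).$$
Then $\Gamma\le H-1$, and the first $K$ terms show that $\Gamma\ge K/4$. Set $\eta=12\epsilon/\Gamma\le1/2$.

At every stage, let $r^v$ equal 1 in $x_i^{v_i}$, 0 in $x_i^{-v_i}$, $\frac12+\frac{\eta\Gamma}{4(H-1)}$ in $s_g$, and $\frac12$ elsewhere. Let $w_0(\pi)$ be the probability of moving to $s_g$, and let
$$w_j(\pi)=\frac\kappa\Gamma\sum_h(H-h)\,\mathbf P^\pi\big((S_h,A_h)=j\big).$$
These numbers form a probability vector that does not depend on $\theta$, and every vertex is attained. Equation (2) holds with $H/2$ in place of $K/2$, so (W1) and (W2) hold.

The two arguments for waiting MDPs in Sections 4 and 5 therefore apply, with divergence $\kappa\eta^2$ per query. They give instances with
$$\kappa\eta^2\,\mathbb E\tau\ge\frac J2\log\frac1\delta\qquad\text{and}\qquad\kappa\eta^2\,\mathbb E\tau\ge\frac{JL}{256},$$
respectively. Since $1/(\kappa\eta^2)\ge cH^3/\epsilon^2$, the claim follows. ∎

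## Appendix D. Replacing the Simulator by Resets

A learner *with resets* may draw initial states from $\mu$. It may query $(h,s,a)$ only if it has already seen $s$ at stage $h$.

> **Proposition 15.** The upper bounds of Theorems 8 and 11 hold with resets, at an additional cost of $O\big(H^3SA(S+\log(HA/\delta))/\epsilon\big)$ samples.

*Proof.* Let $x=\epsilon/(4H^2)$ and $n_0=\lceil(S+\log(2HSA/\delta))/x\rceil$. Let $\mathcal S_1$ be the set of states seen in $n_0$ draws from $\mu$. For $h=1,\dots,H-1$, query each row $(h,s,a)$ with $s\in\mathcal S_h$ exactly $n_0$ times, and let $\mathcal S_{h+1}$ be the set of states returned. This uses at most $HSAn_0$ samples.

For each sampled distribution, a union bound over subsets of $\mathcal S$ shows that the unseen states have mass above $x$ with probability at most $2^Se^{-n_0x}$. So with probability at least $1-\delta/2$, all these masses are at most $x$. Under every policy, the probability that $S_h\notin\mathcal S_h$ for some $h$ is then at most $Hx$.

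Let $\mathcal M'$ be obtained by replacing each row $(h,s,a)$ with $s\notin\mathcal S_h$ by a self-loop. For every policy and reward, the values in $\mathcal M$ and $\mathcal M'$ differ by at most $H^2x=\epsilon/4$. A learner with resets can simulate a generative model for $\mathcal M'$. Running either algorithm on $\mathcal M'$, with fresh samples and parameters $(\epsilon/2,\delta/2)$, gives the result. ∎
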